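# A note on single-draw generalization bounds that hold for many posteriors at once

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayes bounds hold simultaneously for all posteriors, whereas single-draw bounds cover one draw from one posterior. Certifying draws from $N$ posteriors with a union bound adds $\log N$ to the complexity. This paper asks how small this overhead can be when the draws are coupled, with each one keeping its exact distribution. In the worst case, the answer is $\log\log N+o(1)$. Infinite families can also be certified. The optimal overhead is zero for the Gibbs posteriors at all temperatures, $\log\log n+o(1)$ in the worst case for the Gibbs posteriors of the truncation method at all truncation levels, and $\log d+O(\log\log d)$ for the Gaussian posteriors on $\mathbb R^d$ with a given covariance and all means. These results give simultaneous single-draw bounds for losses with a bounded moment or variance. For losses with a bounded moment, no bound of any form avoids the term $\log\log N$.

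## I. Introduction

Let $S=(Z_1,\dots,Z_n)$ be a training set of independent instances with distribution $\mathbb P_Z$. Let $\mathcal W$ be a standard Borel space of hypotheses and $\ell:\mathcal W\times\mathcal Z\to\mathbb R_+$ a loss. We want to bound the *population risk* $\mathscr R(w):=\mathbb E\ell(w,Z)$ of a learned hypothesis using its *empirical risk* or its *truncated empirical risk*,
$$
\widehat{\mathscr R}(w,s):=\frac1n\sum_{i=1}^n\ell(w,z_i),\qquad 
\widehat{\mathscr R}_{\le t}(w,s):=\frac1n\sum_{i=1}^n\ell(w,z_i)\mathbf 1\{\ell(w,z_i)\le t\}.
$$

### A. Single-draw PAC-Bayesian bounds

Fix a data-independent *prior* $\mathbb Q$ on $\mathcal W$. A PAC-Bayes bound [2] controls the risk averaged over a data-dependent *posterior*, on an event that is common to all posteriors. A *single-draw* bound [3]–[7] controls the risk of the hypothesis that is actually sampled. Its general form is the following [5], [1, Theorem 13]. Let $W$ be drawn from a posterior with density $r$ with respect to $\mathbb Q$, let $f$ be measurable, and let $\Delta:=\int\mathbb E e^{nf(w,S)}\,\mathrm d\mathbb Q(w)$. Then, with probability at least $1-\beta$,
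$$
nf(W,S)\le\log r(W)+\log\frac\Delta\beta. \tag{1}
$$

Rodríguez-Gálvez, Rivasplata, Thobaben, and Skoglund [1] develop both kinds of bounds for losses with finite moments, using Alquier's truncation method [8]. Their PAC-Bayes bounds lead to the posteriors
$$
\mathrm d\mathbb P_\lambda(w)\propto\exp\big(-a\lambda\widehat{\mathscr R}_{\le n/\lambda}(w,s)\big)\,\mathrm d\mathbb Q(w),\qquad\lambda>0, \tag{2}
$$
where $a>0$ is a constant, and [1, Theorem 3] is stated simultaneously for all posteriors and all $\lambda$. In their single-draw analogues, the quantifier over posteriors is absent. One may still choose $\lambda$ from the data and then sample once. However, one may not sample a hypothesis for every $\lambda$ and keep the best, or release all of them. We ask what it costs to restore this quantifier.

As far as we know, the only available answer is the union bound. It costs $\log N$ for $N$ posteriors and is used, for instance, to select among $N$ training horizons in [9]. Other results on several hypotheses give a different kind of guarantee. Blanchard and Fleuret [4] control the fraction of hypotheses whose bound fails, and Dupuis et al. [10] use a divergence between distributions of entire hypothesis sets.

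For independent draws, the union bound cannot be improved in general. However, the posteriors only prescribe the marginal distributions of the draws, and the learner can choose how to couple them.

### B. Contributions

- For any $N$ posteriors, we show that there is a coupling under which (1) holds for all the draws with overhead $\log(1+\log N)$. This is optimal up to $o(1)$ (Theorem 1).
- We couple the Gibbs posteriors at all temperatures with no overhead (Theorem 2). For the family (2), where $\lambda$ also moves the truncation level, the optimal worst-case overhead is $\log\log n+o(1)$ (Theorem 3).
- For the Gaussian posteriors on $\mathbb R^d$ with a given covariance and unrestricted means, the optimal overhead is $\log d+O(\log\log d)$ (Theorem 4).
- We derive simultaneous single-draw bounds for losses with finite moments (Theorem 5). At zero empirical risk, their complexity term is optimal in the worst case up to four nats, among all couplings and all bounds (Theorem 6).

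## II. The price of simultaneity

Consider posteriors $(\mathbb P_\theta)_{\theta\in\Theta}$ with densities $r_\theta$ with respect to $\mathbb Q$. They may depend on $S$ in any measurable way. To avoid questions of measurability, $\Theta$ is countable, so continuous parameters range over the rationals.

A *sampler* is a Markov kernel that receives $S$ and returns $(W_\theta)_{\theta\in\Theta}$, with $W_\theta\sim\mathbb P_\theta$ given $S$ for every $\theta$. We write $\imath_\theta:=\log r_\theta(W_\theta)$, and $\mathcal H:=\{W_\theta:\theta\in\Theta\}$ for the set of distinct draws.

For a given training set, the *price* of a sampler is the smallest $A$ such that
$$
\mathbb P^S\big[\exists\theta:\ g(W_\theta)>r_\theta(W_\theta)\big]\le A\int g\,\mathrm d\mathbb Q \tag{3}
$$
for all measurable $g:\mathcal W\to[0,\infty]$, where $\mathbb P^S$ denotes probability conditional on $S$. The price $A^\star$ of the family is the infimum of the prices of its samplers. Taking $g=(1+\varepsilon)r_\theta$ shows that $A^\star\ge1$.

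Choosing $g=\beta e^{nf(\cdot,S)}/(A\Delta)$ in (3) and averaging over $S$ gives the following result.

**Lemma 1.** *Suppose that a sampler has price at most $A$ for every training set. For every measurable $f$ with values in $[-\infty,\infty]$, every finite $\Delta>0$ with $\Delta\ge\int\mathbb Ee^{nf(w,S)}\mathrm d\mathbb Q(w)$, and every $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$
nf(W_\theta,S)\le\imath_\theta+\log\frac\Delta\beta+\log A
$$
*holds simultaneously for all $\theta\in\Theta$.*

Conversely, for a family and a sampler that ignore the data, the price is the smallest $A$ for which this conclusion always holds: take $e^{nf}=g$ and $\beta=A\int g\,\mathrm d\mathbb Q$. We therefore call $\log A$ the *overhead*.

The price does not depend on the prior. Indeed, (3) says that for every finite measure $M$, the probability that $\frac{\mathrm dM}{\mathrm d\mathbb P_\theta}(W_\theta)>1$ for some $\theta$ is at most $A\,M(\mathcal W)$. Here the derivative is that of the absolutely continuous part. Hence, any $\sigma$-finite measure that dominates the family may replace $\mathbb Q$ in (3).

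Independent draws from $N$ copies of an atomless $\mathbb Q$ have price exactly $N$. To see this, take $g=(1+\varepsilon)\mathbf 1_{\mathcal B}$ and let $\varepsilon$ and $\mathbb Q(\mathcal B)$ tend to zero.

### A. The Poisson sampler

Our first sampler is the Poisson functional representation of Li and El Gamal [11], with one process shared by all the posteriors, as in the Poisson matching lemma of Li and Anantharam [12]. Let $\Pi$ be a Poisson process on $\mathcal W\times(0,\infty)$ with intensity $\mathbb Q\otimes\mathrm{Leb}$, independent of $S$. Define
$$
E_\theta:=\min_{(w,t)\in\Pi}\frac{t}{r_\theta(w)},
$$
and let $W_\theta$ be the first coordinate of the minimizer. The points $(w,t/r_\theta(w))$ with $r_\theta(w)>0$ form a Poisson process with intensity $\mathbb P_\theta\otimes\mathrm{Leb}$. Thus $W_\theta\sim\mathbb P_\theta$, and $E_\theta$ is a standard exponential variable.

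We will use Mecke's formula [13, Chapter 4]: for a Poisson process with $\sigma$-finite intensity $\nu$ and a measurable $F\ge0$,
$$
\mathbb E\sum_{x\in\Pi}F(x,\Pi\setminus\{x\})=\int\mathbb EF(x,\Pi)\,\mathrm d\nu(x). \tag{4}
$$

**Lemma 2.** *The Poisson sampler has price at most $\mathbb E^S\sup_\theta E_\theta$.*

*Proof.* Let $\tau(\Pi):=\sup_\theta E_\theta$. Deleting a point cannot decrease $\tau$. If $g(W_\theta)>r_\theta(W_\theta)$, then the point $x=(w,t)$ selected by $\theta$ satisfies
$$
t=E_\theta\, r_\theta(w)\le\tau(\Pi\setminus\{x\})\,g(w).
$$
By (4), the expected number of points with $t\le\tau(\Pi\setminus\{x\})g(w)$ is $\mathbb E^S\tau\cdot\int g\,\mathrm d\mathbb Q$. ∎

### B. Finite families

Any $N$ standard exponential variables, however dependent, satisfy
$$
\mathbb E\max_{j\le N}E_j\le\int_0^\infty\min\{1,Ne^{-u}\}\,\mathrm du=1+\log N. \tag{5}
$$
Together with Lemma 2, this proves the first half of the next result. The second half is proved in Appendix A.

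**Theorem 1.** *For every family of $N$ posteriors, the Poisson sampler has price at most $1+\log N$. There are families of $N$ posteriors with $A^\star\ge\log N-O(\log\log N)$.*

For example, the overhead for a million posteriors drops from $13.8$ to $2.7$ nats.

The sampler does not need to search through the prior. We may replace $\mathbb Q$ by the average of the $N$ posteriors, so that all the densities are at most $N$. Then the search can stop at the first point with $t>N\tau$. By (4) and (5), this takes at most $1+N(1+\log N)$ posterior samples on average, together with evaluations of their densities.

### C. Paths of posteriors

If $\Theta$ is totally ordered, its cardinality can be replaced by the *length* of the family,
$$
L:=\sup_{N}\ \sup_{\theta_1<\dots<\theta_N}\ \sum_{j<N}\mathrm{TV}(\mathbb P_{\theta_j},\mathbb P_{\theta_{j+1}}),
\qquad \mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'}):=\int[r_\theta-r_{\theta'}]_+\mathrm d\mathbb Q .
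$$

**Lemma 3.** *With $l:=\log(1+L)$, the Poisson sampler has price at most $l+\log(1+l)+2$.*

*Proof.* The event $E_\theta\le u<E_{\theta'}$ requires that no point lies below the graph of $ur_{\theta'}$, and that some point lies above that graph and below the graph of $ur_\theta$. These regions are disjoint, so the event has probability at most $e^{-u}u\,\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})$.

Summing over consecutive elements of a finite subfamily, and then exhausting $\Theta$, gives $\mathbb P^S[\tau>u]\le e^{-u}(1+uL)$. Therefore
$$
\mathbb E^S\tau\le u_0+e^{-u_0}(1+u_0)(1+L)
$$
for all $u_0\ge0$. Take $u_0=l+\log(1+l)$ and apply Lemma 2. ∎

## III. Gibbs posteriors

### A. Optimizing the temperature

Let $h:\mathcal W\to\mathbb R_+$ be any data-dependent objective, such as the empirical risk or its truncation at a fixed level.

**Theorem 2.** *The family $\mathrm d\mathbb P_\lambda\propto e^{-\lambda h}\,\mathrm d\mathbb Q$, $\lambda\ge0$, has a sampler with price $1$.*

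*Sketch of the proof.* Start from a uniform point $(w,y)$ below the graph of $r_0$. As $\lambda$ grows, keep this point until the graph of $r_\lambda$ falls below it. Then replace it by a point that is just entering the region below the graph.

Since $\lambda\mapsto r_\lambda(w)$ is log-concave, a point that leaves this region never returns. As a consequence, the expected number of visited points in any set is at most the $\mathbb Q\otimes\mathrm{Leb}$ measure of that set. The event in (3) requires a visited point below the graph of $g$. The full proof is in Appendix B. ∎

Thus, one may inspect the draws along the whole regularization path, select any of them, and still use (1) unchanged. The auxiliary height $y$ is that of slice sampling [15]. Keeping a sample until it is forced out is the idea behind the shrinking dartboard algorithm in online learning [16].

### B. Optimizing the truncation level

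In (2), the parameter also decides which losses are discarded, and the density of a hypothesis can rise and fall many times. This has a cost, which we determine to first order.

**Theorem 3.** *Fix $a>0$. For every loss, prior, and training set, the family (2) has length $L\le3an$. Hence, the Poisson sampler has price at most*
$$
\log(1+3an)+\log\big(1+\log(1+3an)\big)+2 .
$$
*There are losses, priors, and training sets for which $A^\star\ge\log n-O(\log\log n)$.*

The upper bound makes no assumption on the loss and no restriction on the range of $\lambda$. The lower bound embeds the hard family of Theorem 1 in (2), with one posterior for each scale of the loss. The proof is in Appendix C.

## IV. Gaussian posteriors

The usual way to couple Gaussians is to add the same noise vector to every mean. This sampler has an infinite price: its draws are dense in $\mathbb R^d$, so the event in (3) is certain when $g$ is a large multiple of the indicator of an arbitrarily small ball. Nonetheless, the family itself has a small overhead.

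**Theorem 4.** *Fix a positive definite $\Sigma$, and consider the posteriors $\mathcal N(\mu,\Sigma)$ with $\mu$ in a countable dense subset of $\mathbb R^d$. There is a sampler with price at most $e\big(1+d\log(2d+3)\big)$, and every sampler has price at least $d/25$.*

*Sketch of the proof.* A Gaussian is a mixture of uniform distributions on balls. We draw one radius for all the means, and each mean selects the earliest point of a Poisson process in its ball. Only the means near a point can select it, which localizes the argument of Lemma 2.

Conversely, a sampler with price $A$ produces a covering of $\mathbb R^d$ by balls of varying radii whose density is of order $A$ at most. A geometric argument bounds this density from below. The full proof is in Appendix D. ∎

In particular, the mean may be optimized over all of $\mathbb R^d$ after seeing the draws. For $d=10^9$, this costs less than $25$ nats. We do not claim that this sampler is computationally efficient.

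Sharing a random level set is the layering device of Wilson [17], which Ling and Li [18] combine with rejection sampling to simulate additive noise channels. They study the entropy of the output, while (3) concerns the worst of all the draws. The orders $d\log d$ and $d$ are those of the classical covering bounds of Rogers [19] and of Coxeter, Few, and Rogers [20], whose ideas we adapt.

## V. Losses with finite moments

### A. Simultaneous single-draw bounds

By Lemma 1, every consequence of (1) holds for the whole family once $\beta$ is replaced by $\beta/A$. This includes the fast rate bound for bounded losses in [1, Theorem 10]. We now give counterparts of [1, Theorems 11 and 12].

Let $k_\theta$ be the smallest positive integer larger than $\imath_\theta+\log(A/\beta)$, and define
$$
\mathfrak C_\theta:=k_\theta+\log\big(k_\theta(k_\theta+1)\big),\qquad 
\Phi(x):=m_p^{1/p}\big(1-e^{-x/n}\big)^{\frac{p-1}p}.
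$$

**Theorem 5.** *Consider a sampler with price at most $A$ for every training set, and fix $\beta\in(0,1)$, $p>1$, and $\gamma>1$. Each of the following statements holds with probability at least $1-\beta$, simultaneously for all $\theta\in\Theta$.*

*(i) If $\mathbb E\ell(w,Z)^p\le m_p$ for all $w$, then, with $t_\theta:=\big(m_pn/(\gamma\mathfrak C_\theta)\big)^{1/p}$,*
$$
\mathscr R(W_\theta)\le\gamma\log\Big(\frac\gamma{\gamma-1}\Big)\widehat{\mathscr R}_{\le t_\theta}(W_\theta,S)+2m_p^{1/p}\Big(\frac{\gamma\mathfrak C_\theta}n\Big)^{\frac{p-1}p}.
$$

*(ii) If $\mathrm{Var}\,\ell(w,Z)\le\sigma^2$ for all $w$, then*
$$
\Big(1-\frac{\mathfrak C_\theta}{3n}\Big)\mathscr R(W_\theta)\le\widehat{\mathscr R}(W_\theta,S)+\sqrt{\frac{2\sigma^2\mathfrak C_\theta}n}.
$$

*(iii) If $\mathbb E\ell(w,Z)^p\le m_p$ for all $w$, then every draw with $\widehat{\mathscr R}(W_\theta,S)=0$ satisfies*
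$$
\mathscr R(W_\theta)\le\Phi\big(\imath_\theta+\log(A/\beta)\big).
$$

The proof is in Appendix E. With Theorem 3, part (i) retains the rate $n^{-(p-1)/p}$ of [1] for the draws at all truncation levels together.

### B. The overhead is necessary

The previous lower bounds concern inequality (3). They leave open whether a risk bound obtained in some other way could avoid the overhead. The next result, proved in Appendix F, rules this out for finite families. The sampler may use the loss and the training set, but it does not know $\mathbb P_Z$.

**Theorem 6.** *Let $n\ge1$, $p>1$, $m_p>0$, $\beta\in(0,1/4]$, $N\ge16$, and $k:=\lfloor\frac14\log_2N\rfloor$. There are a loss, a prior, and at most $N$ data-independent posteriors, all with $\imath_\theta=\log4$ almost surely, with the following property. For every sampler, there is a distribution $\mathbb P_Z$ with $\sup_w\mathbb E\ell(w,Z)^p\le m_p$ under which, with probability larger than $\beta$, some draw satisfies*
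$$
\widehat{\mathscr R}(W_\theta,S)=0\qquad\text{and}\qquad\mathscr R(W_\theta)=\Phi\Big(\log\frac k{2\beta}\Big).
$$

For this family, Theorems 1 and 5(iii) give the upper bound $\Phi\big(\log\frac{4(1+\log N)}\beta\big)$. Since $\log N<4(k+1)\log2$, the two arguments of $\Phi$ differ by less than $4$.

Moreover, as $N\to\infty$, the risk in Theorem 6 tends to the trivial value $m_p^{1/p}$ while $\imath_\theta$ stays constant. Hence, no nontrivial bound in terms of $\imath_\theta$ and the empirical risk holds for *all* posteriors at once, whatever the coupling. Some restriction on the family, such as those in Theorems 1–4, is needed.

## References

[1] B. Rodríguez-Gálvez, O. Rivasplata, R. Thobaben, and M. Skoglund, "A note on generalization bounds for losses with finite moments," arXiv:2403.16681, 2024.

[2] D. McAllester, "PAC-Bayesian stochastic model selection," *Machine Learning*, 2003.

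[3] O. Catoni, *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. IMS, 2007.

[4] G. Blanchard and F. Fleuret, "Occam's hammer," *COLT*, 2007.

[5] O. Rivasplata, I. Kuzborskij, C. Szepesvári, and J. Shawe-Taylor, "PAC-Bayes analysis beyond the usual bounds," *NeurIPS*, 2020.

[6] F. Hellström and G. Durisi, "Generalization bounds via information density and conditional information density," *IEEE J. Sel. Areas Inf. Theory*, 2020.

[7] P. Viallard, P. Germain, A. Habrard, and E. Morvant, "A general framework for the practical disintegration of PAC-Bayesian bounds," arXiv:2102.08649.

[8] P. Alquier, *Transductive and Inductive Adaptative Inference for Regression and Density Estimation*. Ph.D. thesis, Université Paris 6, 2006.

[9] E. Clerico, T. Farghly, G. Deligiannidis, B. Guedj, and A. Doucet, "Generalisation under gradient descent via deterministic PAC-Bayes," *ALT*, 2025.

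[10] B. Dupuis, P. Viallard, G. Deligiannidis, and U. Şimşekli, "Uniform generalization bounds on data-dependent hypothesis sets via PAC-Bayesian theory on random sets," arXiv:2404.17442.

[11] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, 2018.

[12] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, 2021.

[13] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[14] L. Lovász, "On the ratio of optimal integral and fractional covers," *Discrete Mathematics*, 1975.

[15] R. M. Neal, "Slice sampling," *Annals of Statistics*, 2003.

[16] S. Geulen, B. Vöcking, and M. Winkler, "Regret minimization for online buffering problems using the weighted majority algorithm," *COLT*, 2010.

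[17] D. B. Wilson, "Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP)," in *Monte Carlo Methods*, Fields Institute Communications, 2000.

[18] C. W. Ling and C. T. Li, "Rejection-sampled universal quantization for smaller quantization errors," arXiv:2402.03030.

[19] C. A. Rogers, "A note on coverings," *Mathematika*, 1957.

[20] H. S. M. Coxeter, L. Few, and C. A. Rogers, "Covering space with equal spheres," *Mathematika*, 1959.

[21] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

## Appendix

In Appendices A–D, the training set is fixed.

### A. Proof of the lower bound in Theorem 1

Let $\mathbb Q$ be uniform on $[m]:=\{1,\dots,m\}$, and suppose that no posterior gives mass more than $\pi$ to any point. For $\pi'>\pi$, inequality (3) with $g=m\pi'\mathbf 1_{\{v\}}$ gives $\mathbb P[v\in\mathcal H]\le A\pi'$. Summing over $v$ and letting $\pi'\downarrow\pi$ yields
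$$
A\ge\frac{\mathbb E|\mathcal H|}{m\pi}. \tag{6}
$$

We now use a standard random construction of sets that are hard to hit, of the kind that exhibits the logarithmic gap between integral and fractional covers studied in [14]. For large $N$, let
$$
l:=\log N,\qquad k:=\lceil l^2\rceil,\qquad m:=2k+\Big\lceil\frac{k^2}{l-4\log l}\Big\rceil .
$$
Then $m\sim l^3$ and $k^2/m=l-O(\log l)$.

Draw $\mathcal C_1,\dots,\mathcal C_N$ independently and uniformly among the $k$-subsets of $[m]$. Each of them avoids a given $k$-subset with probability at least
$$
\Big(1-\frac k{m-k}\Big)^k\ge\exp\Big(-\frac{k^2}{m-2k}\Big)\ge\frac{l^4}N .
$$
Thus, the probability that some $k$-subset meets every $\mathcal C_j$ is at most $2^me^{-l^4}<1$.

Fix sets for which this does not happen, and let $\mathbb P_j$ be uniform on $\mathcal C_j$. Under every sampler, $\mathcal H$ meets every $\mathcal C_j$, so $|\mathcal H|>k$. Then (6) with $\pi=1/k$ gives $A\ge k^2/m$. ∎

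### B. Proof of Theorem 2

If $h$ is $\mathbb Q$-a.s. constant, one draw serves all temperatures and (3) with $A=1$ is Markov's inequality. Assume otherwise.

Write $r_\lambda=e^{-\lambda h}/\int e^{-\lambda h}\mathrm d\mathbb Q$ for all real $\lambda\ge0$. For each $w$, the function $\lambda\mapsto r_\lambda(w)$ is continuous and log-concave on $[0,\infty)$. On $(0,\infty)$ it is smooth, with derivative $\dot r_\lambda=\big(\int h\,\mathrm d\mathbb P_\lambda-h\big)r_\lambda$. Since $\int\dot r_\lambda\,\mathrm d\mathbb Q=0$, we may define
$$
J(\lambda):=\int[\dot r_\lambda]_+\,\mathrm d\mathbb Q=\int[-\dot r_\lambda]_+\,\mathrm d\mathbb Q .
$$
This function is positive and locally bounded on $(0,\infty)$.

*Entrances and exits.* For $x=(w,y)$ with $y>0$, the set $I(x):=\{\lambda\ge0:r_\lambda(w)>y\}$ is an interval. Let $\nu$ be the restriction of $\mathbb Q\otimes\mathrm{Leb}$ to the points where $I(x)$ is not empty, and denote its endpoints by $\alpha(x)<\omega(x)\le\infty$. Each set $\mathcal G_\lambda:=\{x:\lambda\in I(x)\}$ has $\nu(\mathcal G_\lambda)=1$. Moreover, $\mathcal G_0=\{\alpha=0\}$ up to a null set.

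Let $K_\lambda$ be the distribution of $(W,r_\lambda(W))$ when $W$ has density $[\dot r_\lambda]_+/J(\lambda)$. It is concentrated on $\{\alpha=\lambda\}$. For each $w$, substitute $y=r_\lambda(w)$, first on the increasing branch and then on the decreasing branch. This gives, respectively,
$$
\nu|_{\{\alpha>0\}}=\int_0^\infty K_\lambda\,J(\lambda)\,\mathrm d\lambda
\qquad\text{and}\qquad
\nu(\omega\in\mathrm d\lambda)=J(\lambda)\,\mathrm d\lambda\ \text{ on }(0,\infty). \tag{7}
$$
Therefore, the monotone operator $\mathsf T\eta:=\int_{\{\omega<\infty\}}K_{\omega(x)}\,\mathrm d\eta(x)$ on measures satisfies $\nu=\nu|_{\mathcal G_0}+\mathsf T\nu$.

*The sampler.* Draw $X_0\sim\nu|_{\mathcal G_0}$. As long as $\omega(X_j)<\infty$, draw $X_{j+1}\sim K_{\omega(X_j)}$. Let $\eta_j$ be the sub-probability distribution of $X_j$, so that $\eta_{j+1}=\mathsf T\eta_j$. If $\sum_{j\le i}\eta_j\le\nu$, then
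$$
\sum_{j\le i+1}\eta_j=\eta_0+\mathsf T\sum_{j\le i}\eta_j\le\eta_0+\mathsf T\nu=\nu .
$$
By induction, $\eta:=\sum_j\eta_j\le\nu$.

The times $\omega(X_j)=\alpha(X_{j+1})$ are positive and increasing. By (7) and $\eta\le\nu$, the expected number of them in any compact subset of $(0,\infty)$ is finite, and almost surely none equals a given $\lambda$. Hence, for each $\lambda$, almost surely exactly one $X_j$ lies in $\mathcal G_\lambda$. Call this point $(W_\lambda,Y_\lambda)$.

Its distribution is $\eta|_{\mathcal G_\lambda}\le\nu|_{\mathcal G_\lambda}$. Both measures have mass one, so they are equal, and $W_\lambda\sim\mathbb P_\lambda$.

*The price.* If $g(W_\lambda)>r_\lambda(W_\lambda)$ for some $\lambda$, then $Y_\lambda<g(W_\lambda)$. Thus, some $X_j$ lies in the set $\{(w,y):y<g(w)\}$. The probability of this is at most the $\eta$-measure of that set, which is at most $\int g\,\mathrm d\mathbb Q$. ∎

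### C. Proof of Theorem 3

*Upper bound.* Let $\psi(x):=x\mathbf 1\{x\le1\}$. Then $r_\lambda=e^{-ah_\lambda}/G_\lambda$, where
$$
h_\lambda(w):=\sum_{i=1}^n\psi\Big(\frac{\lambda\,\ell(w,z_i)}n\Big)\in[0,n],\qquad G_\lambda:=\int e^{-ah_\lambda}\mathrm d\mathbb Q\in[e^{-an},1].
$$
For $\lambda'=(1+\varepsilon)\lambda$ with $\varepsilon>0$, we have $h_{\lambda'}\le(1+\varepsilon)h_\lambda$. Let $\delta:=a\varepsilon\int h_\lambda\,\mathrm d\mathbb Q$. Tilting by $e^{-ah_\lambda}$ does not increase the mean of $h_\lambda$, so Jensen's inequality gives
$$
\int\min\{e^{-ah_\lambda},e^{-ah_{\lambda'}}\}\,\mathrm d\mathbb Q\ge G_\lambda\int e^{-a\varepsilon h_\lambda}\,\mathrm d\mathbb P_\lambda\ge G_\lambda e^{-\delta}.
$$
In particular, $\max\{G_\lambda,G_{\lambda'}\}\le e^\delta G_{\lambda'}$. It follows that $\int\min\{r_\lambda,r_{\lambda'}\}\,\mathrm d\mathbb Q\ge e^{-2\delta}G_\lambda/G_{\lambda'}$. Using $1-x\le-\log x$, we obtain
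$$
\mathrm{TV}(\mathbb P_\lambda,\mathbb P_{\lambda'})\le2\delta+\log\frac{G_{\lambda'}}{G_\lambda}.
$$

Sum this inequality along $\lambda_1<\dots<\lambda_N$, and let $b$ be the largest ratio $\lambda_{j+1}/\lambda_j$. The logarithms telescope to at most $an$. Also, for every $x\ge0$,
$$
\sum_j\Big(\frac{\lambda_{j+1}}{\lambda_j}-1\Big)\psi(\lambda_jx)=\sum_{j:\,\lambda_jx\le1}(\lambda_{j+1}-\lambda_j)\,x\le b,
$$
so the terms $\delta$ sum to at most $abn$. Inserting more points cannot decrease the sum of the total variations, and it lets $b\to1$. Hence $L\le3an$, and Lemma 3 applies.

*Lower bound.* Let $N:=\lfloor n/\log^2n\rfloor$, and take $k$, $m$, and $\mathcal C_1,\dots,\mathcal C_N$ from Appendix A. Let $\mathbb Q$ be uniform on $[m]$, and let $\lambda_j:=n^{2j}$. Split a training set of $n$ distinct instances into $N$ blocks, each of size at least $\lfloor\log^2n\rfloor$. For $z_i$ in block $j$, define
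$$
\ell(w,z_i):=\frac n{\lambda_j}\mathbf 1\{w\notin\mathcal C_j\}.
$$

In $h_{\lambda_j}(w)$, block $j$ contributes its size if $w\notin\mathcal C_j$ and zero otherwise. The earlier blocks contribute zero, because their nonzero losses are discarded. The later blocks contribute at most $1/n$ in total.

Thus, $\mathbb P_{\lambda_j}$ gives each point a mass of at most $e^{a/n}/k$, and it gives the complement of $\mathcal C_j$ a mass of at most $me^{a/n-a\lfloor\log^2n\rfloor}$. Under every sampler, $\mathcal H$ therefore meets all the sets $\mathcal C_j$ with probability $1-o(1/n)$. Applying (6) to this subfamily gives
$$
A\ge\big(1-O(1/n)\big)\frac{k^2}m=\log n-O(\log\log n). \qquad∎
$$

### D. Proof of Theorem 4

After a linear change of variables, we may assume that $\Sigma$ is the identity. As explained in Section II, we may use the Lebesgue measure in (3). Then $r_\mu(w)=\varphi(|w-\mu|)$, where $\varphi(u):=(2\pi)^{-d/2}e^{-u^2/2}$.

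Let $B(v,u)$ be the closed ball with center $v$ and radius $u$, and let $V(u)$ be its volume. Since $-\varphi'(u)=u\varphi(u)$, integration by parts gives
$$
\int_0^\infty V(u)\,u\varphi(u)\,\mathrm du=1. \tag{8}
$$

*Upper bound.* Draw a radius $U$ with the density in (8). Given $U$, let $\Pi$ be a Poisson process on $\mathbb R^d\times(0,\infty)$ with intensity $\mathrm dw\,\mathrm dt/V(U)$. Let $(W_\mu,E_\mu)$ be the point of $\Pi$ with the smallest $t$ among those with $w\in B(\mu,U)$. Given $U$, the draw $W_\mu$ is uniform on this ball. Its unconditional density at $w$ is therefore $\int_{|w-\mu|}^\infty u\varphi(u)\,\mathrm du=r_\mu(w)$.

Let $\tau_w:=\sup\{E_\mu:\mu\in B(w,U)\}$ and $\varepsilon:=1/(d+1)$. The ball $B(w,U)$ has an $\varepsilon U$-net with at most $(1+2/\varepsilon)^d$ points. Every $B(\mu,U)$ with $\mu\in B(w,U)$ contains a ball of radius $(1-\varepsilon)U$ centered at a point of the net. The first arrival in such a ball is exponential with rate $(1-\varepsilon)^d\ge1/e$. By (5),
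$$
\mathbb E[\tau_w\mid U]\le e\big(1+d\log(2d+3)\big)=:A_d .
$$

If $g(W_\mu)>r_\mu(W_\mu)$, then the selected point $x=(w,t)$ satisfies $g(w)>\varphi(U)$ and $t\le\tau_w(\Pi\setminus\{x\})$. By (4), given $U$, the expected number of such points is at most $A_d\,\mathrm{vol}\{g>\varphi(U)\}/V(U)$. Averaging over $U$ gives
$$
A_d\int_0^\infty\mathrm{vol}\{g>\varphi(u)\}\,u\varphi(u)\,\mathrm du
=A_d\int_0^{\varphi(0)}\mathrm{vol}\{g>y\}\,\mathrm dy\le A_d\int g(w)\,\mathrm dw .
$$

For the lower bound, we need a version of the simplex argument of [20] that allows unequal radii.

**Lemma 4.** *Let $T>0$. Suppose that finitely many balls $B(v_i,\rho_i)$, with distinct centers and $0<\rho_0\le\rho_i<D$, cover $B(0,T+D)$. Then*
$$
\sum_i\rho_i^2\,V(\rho_i)\ge e^{-3/2}(d+1)\,\rho_0^2\,V(T).
$$

*Proof.* For each unit vector $u$, the point $(T+D)u$ is covered, so $\langle u,v_i\rangle\ge T$ for some $i$. Thus, the convex hull of the centers contains $B(0,T)$.

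Let $\pi_i(c):=|c-v_i|^2-\rho_i^2$. Lift each $v_i$ to the height $|v_i|^2-\rho_i^2$, project the facets of the lower convex hull back to $\mathbb R^d$, and triangulate each projection using its vertices. This covers $B(0,T)$ by simplices with disjoint interiors. For each simplex, write the affine function that supports its facet as $v\mapsto2\langle c,v\rangle+\text{const}$. Then every vertex of the simplex attains $\min_i\pi_i(c)$.

Fix a simplex $\mathcal T$ that contains some $x\in B(0,T)$, and write $x=\sum_{i\in\mathcal T}b_iv_i$ in barycentric coordinates. The function $F(c'):=\min_i\pi_i(c')-|c'-x|^2$ is a minimum of affine functions, and so it is concave. It satisfies
$$
F(c')\le\sum_{i\in\mathcal T}b_i\pi_i(c')-|c'-x|^2=\sum_{i\in\mathcal T}b_i\pi_i(x),
$$
with equality at $c'=c$. Hence $c$ maximizes $F$.

Now $F(x)>-D^2$, while $F\le-D^2$ on the sphere $|c'-x|=D$, because this sphere is covered. By concavity, $|c-x|<D$. Thus $c$ is covered, $\min_i\pi_i(c)\le0$, and $|c-v_i|\le\rho_i$ for all $i\in\mathcal T$. If $\bar v$ is the centroid of $\mathcal T$, it follows that
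$$
\Gamma:=\sum_{i\in\mathcal T}|v_i-\bar v|^2\le\sum_{i\in\mathcal T}|v_i-c|^2\le\sum_{i\in\mathcal T}\rho_i^2 . \tag{9}
$$

Let $Y_i$ be uniform on the facet of $\mathcal T$ opposite to $v_i$. Its $d$ barycentric coordinates have means $1/d$ and second moments $(1+\mathbf 1\{j=j'\})/(d(d+1))$. Therefore $\mathbb EY_i-\bar v=-(v_i-\bar v)/d$ and $\mathbb E|Y_i-\bar v|^2=\Gamma/(d(d+1))$. Expanding the squares gives
$$
\sum_{i\in\mathcal T}\mathbb E|Y_i-v_i|^2=\Big(1+\frac3d\Big)\Gamma. \tag{10}
$$

Let $\mathcal S_{i,\mathcal T}$ be the part of $B(v_i,\rho_i)$ inside the cone spanned by $\mathcal T$ at $v_i$. Parametrizing this cone by $v_i+t(y-v_i)$, with $y$ in the opposite facet, shows that
$$
\frac{\mathrm{vol}(\mathcal S_{i,\mathcal T})}{\mathrm{vol}(\mathcal T)}=\mathbb E\Big(\frac{|Y_i-v_i|^2}{\rho_i^2}\Big)^{-d/2}.
$$
Average this identity over $i\in\mathcal T$ with weights proportional to $\rho_i^2$. By Jensen's inequality, (9), and (10), the average is at least $(1+3/d)^{-d/2}\ge e^{-3/2}$. Hence
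$$
\sum_{i\in\mathcal T}\rho_i^2\,\mathrm{vol}(\mathcal S_{i,\mathcal T})\ge e^{-3/2}(d+1)\rho_0^2\,\mathrm{vol}(\mathcal T).
$$
For a fixed $i$, the sectors $\mathcal S_{i,\mathcal T}$ have disjoint interiors. Summing over the simplices that meet $B(0,T)$ proves the lemma. ∎

*Lower bound.* Consider a sampler with price $A<\infty$. For $v\in\mathcal H$, let $\rho(v):=\sup\{|v-\mu|:W_\mu=v\}$. Almost surely, all these numbers are positive.

Let $\mathcal B$ be a Borel set and $u\ge0$. By (3) with $g=\varphi(u)\mathbf 1_{\mathcal B}$, the probability that some $v\in\mathcal H\cap\mathcal B$ has $\rho(v)>u$ is at most $A\varphi(u)\mathrm{vol}(\mathcal B)$. Apply this to the cells of finer and finer dyadic partitions of $\mathcal B$. Monotone convergence gives
$$
\mathbb E\,\big|\{v\in\mathcal H\cap\mathcal B:\rho(v)>u\}\big|\le A\,\varphi(u)\,\mathrm{vol}(\mathcal B). \tag{11}
$$

Taking $u=0$ and $u\to\infty$ shows that, almost surely, $\mathcal H$ is locally finite and every $\rho(v)$ is finite. Summing (11) over the shells $\{j\le|v|<j+1\}$ with $u=\sqrt j$ shows that $\rho(v)\le\sqrt{|v|}$ for all but finitely many $v$.

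Let $\rho_0:=\sqrt{d/e}$ and $\rho_v:=\max\{\rho(v),\rho_0\}$. The closed balls $B(v,\rho_v)$ form a locally finite family that covers a dense set, so they cover $\mathbb R^d$. Fix $\varepsilon>0$. Almost surely, for all large $T$, the balls with $|v|\le(1+2\varepsilon)T$ have radii below $\varepsilon T$ and cover $B(0,(1+\varepsilon)T)$. Lemma 4 then gives
$$
\liminf_{T\to\infty}\frac1{V(T)}\sum_{|v|\le(1+2\varepsilon)T}\rho_v^2V(\rho_v)\ge e^{-5/2}d(d+1). \tag{12}
$$

On the other hand, $\rho_v^2V(\rho_v)\le\rho(v)^2V(\rho(v))+\rho_0^2V(\rho_0)$, and the derivative of $u^2V(u)$ is $(d+2)uV(u)$. By (8) and (11), the normalized sum in (12) has expectation at most
$$
(1+2\varepsilon)^dA\,\big(d+2+\rho_0^2V(\rho_0)\varphi(0)\big).
$$
Here $V(\rho_0)\varphi(0)=V(\sqrt d)\varphi(\sqrt d)\le1$, because the Gaussian density is at least $\varphi(\sqrt d)$ on $B(0,\sqrt d)$. The last factor is thus at most $2(d+1)$. Applying Fatou's lemma and letting $\varepsilon\to0$ yields $A\ge d/(2e^{5/2})\ge d/25$. ∎

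### E. Proof of Theorem 5

Let $x_k:=k+\log(k(k+1))$. Suppose that for each $w$ and each $k\ge1$ we have a set $\mathcal B_k(w)$ of training sets with probability at most $e^{-x_k}$. Define
$$
e^{nf(w,s)}:=\sum_{k\ge1}e^k\,\mathbf 1\{s\in\mathcal B_k(w)\}.
$$
Since $\sum_k1/(k(k+1))=1$, Lemma 1 applies with $\Delta=1$. On its event, $e^{nf(W_\theta,S)}<e^{k_\theta}$, and so $S\notin\mathcal B_{k_\theta}(W_\theta)$ for all $\theta$. It therefore suffices to prove (i) and (ii) for a fixed $w$, with a fixed $x$ in place of $\mathfrak C_\theta$ and with failure probability $e^{-x}$.

For (i), fix $t>0$. Let $X:=\ell(w,Z)\mathbf 1\{\ell(w,Z)\le t\}/t\in[0,1]$ and $b:=\log\frac\gamma{\gamma-1}$. By convexity, $\mathbb Ee^{-bX}\le1-\mathbb EX/\gamma\le e^{-\mathbb EX/\gamma}$. Markov's inequality then gives, with probability at least $1-e^{-x}$,
$$
t\,\mathbb EX\le\gamma b\,\widehat{\mathscr R}_{\le t}(w,S)+\frac{\gamma tx}n .
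$$
The remaining part of the risk is $\mathbb E[\ell\,\mathbf 1\{\ell>t\}]\le m_pt^{1-p}$. Choosing $t=(m_pn/(\gamma x))^{1/p}$ proves (i). (This remaining part equals $t\,\mathbb P[\ell>t]+\int_t^\infty\mathbb P[\ell>u]\,\mathrm du$. The first summand is omitted in the derivation of [1, Lemma 2], so we do not use that lemma, and our constant differs.)

For (ii), we use Bernstein's inequality [21, Chapter 2]. It states that the average of $n$ independent centered variables, each at most $b$ and with variance at most $\sigma^2$, exceeds $\sqrt{2\sigma^2x/n}+bx/(3n)$ with probability at most $e^{-x}$. Apply it to $\mathscr R(w)-\ell(w,Z_i)$ with $b=\mathscr R(w)$.

For (iii), let $q(w):=\mathbb P[\ell(w,Z)>0]$ and
$$
e^{nf(w,s)}:=(1-q(w))^{-n}\,\mathbf 1\{\widehat{\mathscr R}(w,s)=0\},
$$
with the convention $\infty\cdot0=0$. Lemma 1 applies with $\Delta=1$. On its event, every draw with zero empirical risk satisfies $-n\log(1-q(W_\theta))\le\imath_\theta+\log(A/\beta)$. Finally, Hölder's inequality gives $\mathscr R(w)\le m_p^{1/p}q(w)^{(p-1)/p}$. ∎

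### F. Proof of Theorem 6

Let $\mathbb Q$ be uniform on $\mathcal W=[4k]$. The posteriors are the uniform distributions on the $k$-subsets of $\mathcal W$. There are at most $2^{4k}\le N$ of them, and $\imath_\theta=\log4$. Under every sampler, $\mathcal H$ meets every $k$-subset, so it omits fewer than $k$ hypotheses.

Define $q$ by $(1-q)^n=2\beta/k$. Let $\mathcal Z=\{0,1\}^{4k}$ and $\ell(w,z):=(m_p/q)^{1/p}z_w$. For a set $\mathcal B\subset\mathcal W$ of size $2k$, consider the distribution under which the coordinates in $\mathcal B$ are independent $\mathrm{Ber}(q)$ variables and the others are zero. The moment condition holds, and every $w\in\mathcal B$ has risk
$$
m_p^{1/p}q^{\frac{p-1}p}=\Phi\Big(\log\frac k{2\beta}\Big).
$$

Choose $\mathcal B$ uniformly at random, and let $\mathcal V:=\{w:\widehat{\mathscr R}(w,S)=0\}$. Since $|\mathcal V|\ge2k$, the set $\mathcal H$ contains more than half of $\mathcal V$.

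The likelihood of $S$ is the same for every $\mathcal B$ that contains $\mathcal W\setminus\mathcal V$, and it is zero for the others. Hence, given $S$, the set $\mathcal B\cap\mathcal V$ is a uniform subset of $\mathcal V$ of size $|\mathcal V|-2k$. It is also conditionally independent of $\mathcal H$, because the sampler only sees $S$. Whenever this size is positive, $\mathcal B\cap\mathcal V$ therefore meets $\mathcal H$ with conditional probability at least $1/2$. Thus
$$
\mathbb P[\mathcal H\cap\mathcal B\cap\mathcal V\neq\emptyset]\ge\frac12\bigg(1-\Big(1-\frac{2\beta}k\Big)^{2k}\bigg)\ge\frac{1-e^{-4\beta}}2>\beta,
$$
where the last step uses $\beta\le1/4$. The same inequality then holds for at least one fixed $\mathcal B$, which determines $\mathbb P_Z$. ∎
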